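# On the Size of Surrogates in Graph Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph filters are often tuned on a small graph and then deployed on a large one. The local theory of graph signal processing supports this practice, but it does not say how small the first graph can be. We ask the small graph, called a surrogate, to reproduce three one-dimensional summaries to accuracy $\varepsilon$: the degree distribution, the distribution of signal values, and the Laplacian power spectrum. For signals in $[-1,1]$ on unweighted graphs with a fixed degree bound $D\ge3$, we show that the number of nodes needed in the worst case is $\exp(\varepsilon^{-1+o(1)})$. The upper bound covers all graphings with this degree bound, including those that are not limits of finite graphs. The lower bound is an explicit signal on a graph of maximum degree three, whose summaries force every surrogate to store exponentially many approximate codewords of an error-correcting code.

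## 1 Introduction

The power spectrum of a graph signal determines the output energy of every graph filter applied to it. Roddenberry, Gama, Baraniuk and Segarra [1] showed that, for bounded degrees and bounded signals, this spectrum depends continuously on the distributions of rooted balls. They bounded the error of transferring local summaries between graphs, and they extended the spectrum to graphing signals that are limits of finite ones. Their compactness lemma implies that, at any fixed accuracy, a graph of bounded size can stand in for an arbitrarily large one. It gives no estimate of that size.

For entire distributions of rooted balls, the existence of such a bound is due to Alon (see [2, 3]). Fichtenberger, Peng and Sohler [3] made it explicit for graphs of high girth. Bounds of this kind grow with the number of ball types, which is doubly exponential in the radius. For general graphs, the problem runs into the undecidability results that refuted the Aldous–Lyons conjecture [4]. A separate line of work proves exponential upper and lower bounds on the number of *queries* needed to estimate the eigenvalue distribution of a graph [5, 6, 7, 8]. A query lower bound does not exclude the existence of a small graph with the right spectrum.

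One might expect much smaller graphs to suffice when only a few histograms have to be preserved. We borrow the word *surrogate* from time series analysis, where it means a signal with prescribed amplitude distribution and power spectrum [9]; surrogates on a fixed graph are studied in [10]. We let the graph vary as well, and prescribe its degree distribution. With the definitions of Section 2 (unweighted graphs, a fixed degree bound $D$, and signals in $[-1,1]$), our contributions are the following.

1. Every graphing signal has an $\varepsilon$-surrogate with $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ nodes. In particular, its power spectrum is a limit of finite power spectra, even without the approximation hypothesis of [1, Theorem 4] (Section 3).
2. For $D\ge3$, some signals on finite graphs of maximum degree three have no $\varepsilon$-surrogate with fewer than $\exp(\varepsilon^{-1+o(1)})$ nodes. The exponent in the upper bound is therefore optimal (Section 4).

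## 2 Graph Signal Processing

Graphs are simple and unweighted, with degrees at most $D$. Signals take values in $[-1,1]$ unless stated otherwise. The shift operator is the Laplacian, $(Lx)_v=\sum_{w\sim v}(x_v-x_w)$, whose spectrum lies in $[0,2D]$. The *power spectrum* of a signal $x$ on $n$ nodes is the measure $P_x$ given by
$$\int\varphi\,dP_x=\frac1n\langle x,\varphi(L)x\rangle .$$
A filter with frequency response $h$ thus has output energy $\int h^2\,dP_x$ per node.

A *graphing* is a measurable graph of bounded degree on a probability space such that $\int_X\deg(v,Y)\,dv=\int_Y\deg(v,X)\,dv$ for all measurable $X,Y$. Here $\deg(v,Y)$ counts the neighbors of $v$ in $Y$. Its Laplacian is bounded and self-adjoint on $L^2$. The spectral theorem therefore defines $P_x$ for every bounded measurable signal (compare [11]), and its moments are those considered in [1]. Finite graphs with the uniform measure are a special case.

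**Definition 1.** A finite graph with a signal, $(H,y)$, is an *$\varepsilon$-surrogate* of $(G,x)$ if:

1. their degree distributions are within $\varepsilon$ in total variation;
2. their distributions of signal values are within $\varepsilon$ in $1$-Wasserstein distance;
3. $\left|\int\varphi\,dP_x-\int\varphi\,dP_y\right|\le\varepsilon$ for every $1$-Lipschitz $\varphi:\mathbb R\to[-1,1]$.

Let $N_D(\varepsilon)$ be the least $N$ such that every signal on a graphing of degree at most $D$ has an $\varepsilon$-surrogate of degree at most $D$ with at most $N$ nodes.

We use Jackson's theorem [12] in the following form. If $\varphi$ has a bounded $\nu$-th derivative on $[0,2D]$ (is Lipschitz, when $\nu=1$) and $R\ge\nu$, then some polynomial of degree at most $R$ approximates $\varphi$ there within $C_{\nu,D}\|\varphi^{(\nu)}\|_\infty R^{-\nu}$.

## 3 Surrogates for Graphing Signals

Resolving a spectrum to accuracy $\varepsilon$ involves filters with about $1/\varepsilon$ taps. A surrogate does not need to reproduce the balls of that radius. It is enough to record the outputs of the Chebyshev filters at each node, and to reproduce how these outputs fit together across edges.

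**Theorem 1.** *For every $D\ge1$ there is a constant $C_D$ such that, for $0<\varepsilon\le1/2$,*
$$N_D(\varepsilon)\le\exp\big(C_D\,\varepsilon^{-1}\log\varepsilon^{-1}\big).$$

Appendix A gives the proof. It combines the matching of colored half-edges, as in [13], with the stability of Chebyshev moments, as in [14]. The qualitative fact that $P_x$ is a limit of finite spectra can also be derived from the soficity of unimodular marked trees [15], since $P_x$ depends only on the universal cover. The content of Theorem 1 is the size bound.

## 4 A Signal Without Small Surrogates

Our main result is that the exponent in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $D\ge3$ and $\gamma>0$. For every sufficiently small $\varepsilon$, there is a finite graph of maximum degree three with a signal in $[-1,1]$, all of whose $\varepsilon$-surrogates of degree at most $D$ have at least $\exp(\varepsilon^{-1+\gamma})$ nodes. Consequently, for fixed $D\ge3$,*
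$$N_D(\varepsilon)=\exp\big(\varepsilon^{-1+o(1)}\big).$$

The graph consists of long wires, each carrying a codeword. The power spectrum certifies that codewords are copied or modified correctly from one wire to the next, up to a small fraction of errors. The code prevents these errors from accumulating. We borrow the axis-parallel low-degree test from [16]. The final count follows Erschler's argument for Følner sets of lamplighter groups [17].

Fix an integer $d\ge1$. Let $A$ be a large absolute integer constant, chosen in Appendix E. Let $q$ be a power of two that is large in terms of $d,D,A$, and put
$$K=q^d,\qquad M=qK+1,\qquad m=2^s=(q/2)^d,\qquad \varepsilon=q^{-d-A}.$$
Constants in $O(\cdot)$ may depend on $d,D,A$. We write $X\lesssim Y$ if $X\le q^CY$ for all large $q$, where **$C$ is absolute**. In particular, $C$ does not depend on $d$ or $A$.

### 4.1 The Graph

A *word* is a function $f:\mathbb F_q^d\to\mathbb F_q$. An axis-parallel line is *bad* for $f$ if the restriction of $f$ to it is not a polynomial of degree less than $q/2$. Let $w_j$, for $j\in\{0,1\}^s$, be the $m$ monomials with all exponents less than $q/2$. Their $\mathbb F_2$-span $W$ consists of $2^m$ words, none of which has a bad line.

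Identify $\{0,\dots,q-1\}$ with $\mathbb F_q$. For an integer $t$, let $z(t)\in\mathbb F_q^d$ list the base-$q$ digits of $t\bmod K$, least significant first.

A *control* is a pair $\kappa=(p,j)\in\mathbb Z_{s+1}\times\{0,1\}^s$. Three *colors* $c\in\{-1,0,1\}$ act on controls:

- $g_{\pm1}$ adds $\pm1$ to $p$;
- $g_0$ flips bit $p$ of $j$ if $p\ne0$, and does nothing if $p=0$.

Put $w_{c,\kappa}=w_j$ if $c=0$ and $p=0$, and $w_{c,\kappa}=0$ otherwise. Join each pair $(\kappa,f)$, with $f\in W$, to the three pairs $(g_c\kappa,\,f+w_{c,\kappa})$. Color $-c$ undoes color $c$, so this defines a cubic graph. Its nodes are called *junctions*.

Replace each edge by a path of $M$ edges, and call all nodes of the resulting graph *hubs*. Then replace each new edge by a path of $2S$ edges, whose midpoint is a *turn*. The integer $S$ is specified in Section 4.3. This is the graph $G$. A *wire* is a path of length $2SM$ between consecutive junctions.

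The *position* $\operatorname{pos}(v)\in\{0,\dots,S\}$ of a node is its distance to the nearest hub. A *dart* is a path of length $S$ from a hub to a turn. Two distinct darts are *siblings* if they share a hub, and *opposite* if they share a turn. A *successor* of a dart is a sibling of its opposite. Iterating $k$ times gives its *$k$-successors*.

### 4.2 Local Rules

Consider the wire that leaves the junction $(\kappa,f)$ with color $c$. Number the darts pointing away from that junction by a *counter* $t=0,\dots,M-1$. Dart $t$ receives a *record*, consisting of $(c,t,\kappa)$, the *symbol* $\omega=f(z(t))$, and auxiliary symbols
$$\omega_{i,a}=f\big(z(t+aq^{i-1})\big),\qquad 1\le i\le d,\quad 1\le a<q .$$
Every dart of $G$ receives exactly one record, and these records obey the following rules.

- **(R0)** If $t<K$ and digit $i$ of $t$ is zero, then $(\omega,\omega_{i,1},\dots,\omega_{i,q-1})$ is the table of a polynomial of degree less than $q/2$.
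- **(R1)** The opposite dart carries $(-c,\,M-1-t,\,g_c\kappa)$.
- **(R2)** If $t=0$, each sibling has counter $0$, control $\kappa$ and a color other than $c$. If $t\ne0$, each sibling carries $(-c,\,M-t,\,g_c\kappa)$.
- **(R3)** If $t<(q-1)K$, each $K$-successor has symbol $\omega$.
- **(R4)** If $(q-1)K\le t<qK$, each $(K+1)$-successor has symbol $\omega+w_{c,\kappa}(z(t))$.
- **(R5)** If $t<K$ and digit $i$ of $t$ is zero, each $aq^{i-1}$-successor has symbol $\omega_{i,a}$, for $1\le a<q$.

We turn these rules into constraints on pairs of variables. Encode records in bits, with one indicator bit for each color. Rules (R1)–(R5) involve $O(q)$ relations between darts. For each relation and each bit, a record makes a *request* in $\{0,1,\perp\}$ about that bit of the related darts, where $\perp$ means no request.

A Boolean circuit with $\lesssim1$ gates of fan-in two computes all requests and the *flag* $\mathbf 1\{t=0\}$. It also computes a validity bit, which says that the record is well formed and obeys (R0). Give each dart a variable for every input bit, gate output, pair of gate inputs, and request. Give the validity bit the domain $\{1\}$. Each variable has at most four values. Correct evaluation of the circuit and fulfillment of the requests are now constraints on two distinct variables at a time.

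Finally, make $q$ copies of each variable and require consecutive copies to agree. Constraints between opposite darts use copy $q$, and all the other original constraints use copy $1$.

A *slot* $\alpha$ consists of a variable, a copy number $h_\alpha$, and a value. There are $r\lesssim1$ slots. Two slots, on the same dart or on related darts, form a *forbidden pair* if they violate a constraint, or if they assign two values to one copy of a variable on one dart. The two slots of a forbidden pair are always distinct.

### 4.3 The Signal

Number the slots $0,\dots,r-1$, and put
$$b_\alpha=2r^3+2r\alpha^2+\alpha,\qquad T=32qr^3,\qquad S=2qT,\qquad a_\alpha=(2h_\alpha-1)T+qb_\alpha .$$
Thus $S\lesssim1$. On each dart, *mark* the node at position $a_\alpha$ whenever slot $\alpha$ gives the actual value of its variable. Let $u$ be the indicator of the marks, and define
$$x=\frac{\xi+\eta u}{2S},\qquad \xi_v=(-1)^{\operatorname{pos}(v)}\big(S+1-\operatorname{pos}(v)\big),\qquad \eta=S^{-4}. \tag{1}$$
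The value $x_v$ reveals both the position of $v$ and whether it is marked.

Each forbidden pair $(\alpha,\beta)$ has a *forbidden lag*, which is the length of the walk that would join its two marks.

| Location of $\beta$ relative to $\alpha$ | Lag |
|---|---|
| same dart | $\lvert a_\beta-a_\alpha\rvert$ |
| sibling | $a_\alpha+a_\beta$ |
| opposite dart | $2S-a_\alpha-a_\beta$ |
| $k$-successor | $2kS+a_\beta-a_\alpha$ |

The first three kinds are *short*, and are at most $3T$. The last kind is *long*, and is at most $2S(K+2)$. There are $\lesssim1$ forbidden lags. From here on, all walks are non-backtracking.

**Lemma 1.** *Every forbidden lag is a positive multiple of $q$, and its distance to $2T\mathbb Z$ lies in $(0,T/4)$. No walk in $G$ between two marks has a forbidden lag as its length.*

Appendix B derives this from the fact that the numbers $b_\alpha$ form a Sidon set.

### 4.4 The Structure of a Surrogate

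Let $(H,y)$ be an $\varepsilon$-surrogate of $(G,x)$ with $n$ nodes. Round each value of $y$ to the nearest value taken by $x$, obtaining $y'$. Then $\|y-y'\|_1\le\varepsilon n$. The values of $x$ are $\eta/(2S)$-separated, so the value distributions of $y'$ and $x$ are within $\lesssim\varepsilon$ in total variation. Through (1), the signal $y'$ defines positions, marks, $\xi$ and $u$ on $H$.

A node of $H$ is *legal* in each of the following cases:

- it has position $0$, degree two or three, and all neighbors at position $1$;
- it has position $S$, degree two, and both neighbors at position $S-1$;
- it has position $i\notin\{0,S\}$, degree two, and neighbors at positions $i-1$ and $i+1$.

Hubs and turns of $H$ are legal nodes at positions $0$ and $S$. Darts of $H$ are paths of legal nodes with positions $0,\dots,S$. Let $Z_0$ be the set of illegal nodes.

**Lemma 2.** $|Z_0|\lesssim\varepsilon n$.

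The proof, in Appendix C, uses the two histograms and the first two spectral moments. The rest of the spectrum counts forbidden pairs.

Call a set $Z\supseteq Z_0$ *$R$-separating* if every walk of positive length that avoids $Z$ and has both ends of degree three is longer than $4R$. For such a set and a constant $C$, there are $O(R)$ walks of length at most $CR$ that start at a given node and avoid $Z$ afterwards. Only $O(1)$ of them end at a node of degree three. Applying this to shortest paths from $Z$ gives:
$$\text{the $CR$-neighborhood of $Z$ has $O(R|Z|)$ nodes, and $O(|Z|)$ of them have degree three.}\tag{2}$$

**Lemma 3.** *Let $R\in\{S/4,\,SM/4\}$, let $Z$ be $R$-separating, and let $\ell\le16R/q$ be a forbidden lag. Let $\mathcal W_\ell$ count the walks of length $\ell$ in $H$ from a mark at distance more than $R$ from $Z$ to a mark. Then*
$$\mathcal W_\ell\lesssim R\,(\varepsilon n+|Z|).$$

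Appendix D proves this with a band-pass test function, chosen to cancel the waves reflected at junctions. Applied to the short lags, Lemma 3 recovers almost all wires exactly. Applied to the long lags, it recovers their words approximately.

**Lemma 4.** *Let $J$ be the number of nodes of degree three in $H$. Then $J>0$, and all but at most $J/q$ of these nodes can be declared* sound *so that the following holds. Each sound $v$ has a control $\kappa_v$, a word $f_v$ with at most $K/q^2$ bad lines, and an associated node $\pi_c(v)$ of degree three for each color $c$. Moreover:*

1. *each node equals $\pi_c(v)$ for at most three pairs $(v,c)$;*
2. *if $v$ and $v'=\pi_c(v)$ are sound, then $\pi_{-c}(v')=v$ and $\kappa_{v'}=g_c\kappa_v$, and $f_{v'}$ differs from $f_v+w_{c,\kappa_v}$ in at most $5K/q^2$ places.*

Lemma 4 is proved in Appendix E. Appendix F shows that this structure requires $J\ge2^{m/2}$, and deduces Theorem 2.

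### 4.5 Examples and Discussion

**Example: Matching the summaries separately.** The two histograms can be matched with $O(1/\varepsilon)$ nodes, by taking disjoint cliques and assigning quantiles as signal values.

The power spectrum alone can also be matched with $O(1/\varepsilon)$ nodes if the amplitude bound is dropped. For $D\ge2$ and $n\ge D$, take two copies of $\mathbb Z_n$, and join $i$ in the first to $i,\dots,i+D-1$ in the second. The Laplacian eigenvalues $D\pm|\sum_{j<D}e^{2\pi\mathrm i jk/n}|$ are $O(1/n)$-dense in $[0,2D]$, and the Fourier coefficients can be chosen freely. The exponential cost in Theorem 2 comes from imposing these requirements together.

**Example: Paths and cycles.** The condition $D\ge3$ is necessary, because $N_2(\varepsilon)\le\varepsilon^{-O(1)}$. By Theorem 1, it suffices to treat a finite graph on $n$ nodes. Delete $O(\varepsilon^2n)$ edges so that all components have $O(\varepsilon^{-2})$ nodes.

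For a polynomial $Q$ of degree $O(1/\varepsilon)$ bounded by $2$ on $[0,4]$, this changes $Q(L)x$ at $O(\varepsilon n)$ nodes. By locality and Cauchy–Schwarz, those nodes contribute $O(\varepsilon n)$ to $\langle x,Q(L)x\rangle$ in either graph. By Jackson's theorem, all three summaries therefore move by $O(\varepsilon)$.

It remains to match $O(1/\varepsilon)$ Chebyshev moments and histogram bins to polynomial accuracy. Carathéodory's theorem writes these as a mixture over $O(1/\varepsilon)$ components. Polynomially many copies of those components approximate the mixture weights.

**Scope.** Theorem 2 is a worst-case statement. The hard signal, including the number of values it takes, depends on $\varepsilon$. The proof uses all three conditions of Definition 1, and we do not know whether either histogram can be omitted.

## 5 Conclusion

For signals in $[-1,1]$ and a fixed degree bound $D\ge3$, the best worst-case accuracy of surrogates with at most $n$ nodes is $(\log n)^{-1+o(1)}$. The finite approximation of power spectra in [1] thus extends to all bounded-degree graphings. If degrees and signal values are also to be preserved, its uniform rate is only logarithmic, however the finite graphs are chosen. It remains open whether the logarithmic factor in Theorem 1 is needed, and whether binary signals are as hard as general ones.

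## Appendix A. Proof of Theorem 1

In this appendix, $K\ge2$ is a free integer, $\delta=K^{-5}$, constants depend only on $D$, and $L^2$ norms use probability measures.

**Coloring.** Put $B=I-L/D$ and $F_k=T_k(B)x$ for $0\le k\le K$, where $T_k$ is the Chebyshev polynomial. The operator $B$ is self-adjoint and contracts both $L^2$ and $L^\infty$. Hence $\|F_k\|_2\le1$, and the Chebyshev recurrence gives $\|F_k\|_\infty\le3^k$.

At a node $v$, let $j\ge0$ be the least integer with $\max_k|F_k(v)|\le2^j$. Round each $F_k(v)$ toward zero to a multiple $\tilde F_k(v)$ of $\delta2^j$. Since $2^j\le1+2(\sum_kF_k(v)^2)^{1/2}$, we have
$$\|\tilde F_k-F_k\|_2=O(\delta\sqrt K).\tag{3}$$
Call $(\tilde F_k(v))_k$ the color of $v$. There are at most $(2K+2)(2/\delta+1)^{K+1}$ colors.

The *star* of a node consists of its color and the multiset of its neighbors' colors. The number $\Theta$ of possible stars is $\exp(O(K\log K))$. The residuals
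$$r_0=\tilde F_1-B\tilde F_0,\qquad r_k=\tilde F_{k+1}-2B\tilde F_k+\tilde F_{k-1}\quad(1\le k<K)$$
are functions of the star, bounded by $4\cdot3^K$ on every possible star. By (3), their $L^2$ norms are $O(\delta\sqrt K)$.

**A finite graph.** Let $n_0=\Theta\,9^K\delta^{-2}$. For each star of probability $p$, create $\lfloor n_0p\rfloor$ left nodes and equally many right nodes, with half-edges prescribed by the star. A half-edge has type $(a,b)$ if its node has color $a$ and it asks for a neighbor of color $b$.

By the graphing identity, types $(a,b)$ and $(b,a)$ are equally numerous before rounding down. Match left half-edges of type $(a,b)$ to right half-edges of type $(b,a)$, and discard the at most $2D\Theta$ left over. Then take a cyclic $D$-fold cover, with distinct shifts on parallel edges.

The result is a simple colored graph $H$ with at most $2Dn_0$ nodes. Its star distribution is within $O(9^{-K}\delta^2)$ of that of the graphing in total variation. Hence the residuals on $H$ still have norm $O(\delta\sqrt K)$, and each $\langle\tilde F_0,\tilde F_k\rangle$ changes by $O(\delta^2)$.

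**The summaries.** On $H$, put $y=\tilde F_0$, which takes values in $[-1,1]$. Both histograms are within $O(1/K)$ of their targets. Solving the recurrence on $H$ gives
$$\tilde F_k-T_k(B)y=\sum_{j<k}U_{k-1-j}(B)\,r_j ,$$
where the Chebyshev polynomials of the second kind satisfy $\|U_j(B)\|\le j+1$. Together with (3), this shows that $\langle y,T_k(B)y\rangle$ and $\langle x,T_k(B)x\rangle$ differ by $O(\delta K^{5/2})$.

Every test function in Definition 1 is within $O(1/K)$ of a polynomial of degree at most $K$ on $[0,2D]$. That polynomial is bounded, so its Chebyshev coefficients are $O(1)$. The spectral error is therefore $O(1/K+\delta K^{7/2})=O(1/K)$. Taking $K=\lceil C/\varepsilon\rceil$ for a large constant $C$ completes the proof. ∎

## Appendix B. Proof of Lemma 1

We have $2r^3\le b_\alpha<4r^3$. The sum $b_\alpha+b_\beta$ determines $\alpha+\beta$ by reduction modulo $2r$. It then determines $\alpha^2+\beta^2$, and hence $\{\alpha,\beta\}$. It follows that a nonzero difference $b_\beta-b_\alpha$ determines $(\alpha,\beta)$. Differences are smaller than sums in absolute value. Thus a nonzero signed sum $\pm b_\alpha\pm b_\beta$ determines its two signed terms.

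Along a walk through legal nodes, the position changes direction only at hubs and turns. Consider such a walk between marks in slots $\alpha$ and $\beta$. Give an end the sign $+$ if its neighbor on the walk has smaller position, and $-$ otherwise. If the walk passes $k$ turns, its length is
$$\pm a_\alpha\pm a_\beta+2kS\equiv q(\pm b_\alpha\pm b_\beta)\pmod{2T}.$$
The right side has absolute value less than $T/4$, and is nonzero when $\alpha\ne\beta$. This proves the first assertion.

If the length is a forbidden lag, it determines both signed slots, and then $k$. Up to reversal, the walk therefore joins that forbidden pair in the relation listed in the table. This is impossible, because the records of $G$ obey all the constraints. ∎

## Appendix C. Proof of Lemma 2

On either graph, define
$$\begin{aligned}
\Phi_1&=\sum_{\{v,w\}\in E}\big((\xi_v+\xi_w)^2-1\big)+2\sum_v(\deg v-2)\big((S+1)^2-\xi_v^2\big),\\
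\Phi_2&=\sum_v\Big(((L-4)\xi)_v^2-4\cdot\mathbf 1\{\operatorname{pos}(v)\in\{0,S\}\}-\big((2S-1)^2-4\big)\mathbf 1\{\deg v=3\}\Big).
\end{aligned}$$
At a legal node, $|(L-4)\xi|$ equals $2S-1$ if the degree is three, $2$ at the other hubs and at turns, and $0$ elsewhere. Both quantities vanish on $G$. Expanding the first gives
$$\Phi_1=-\langle\xi,L\xi\rangle-|E|+4\sum_v\xi_v^2+2(S+1)^2\sum_v(\deg v-2).$$
Thus each $\Phi_i$ is a form $\langle\xi,Q(L)\xi\rangle$ with $\deg Q\le2$, plus sums of functions of the degree alone or the value alone.

Put $b=|Z_0|$ and $X=\xi+\eta u=2Sy'$. By Definition 1 and $\|y-y'\|_1\le\varepsilon n$, the per-node values of $\langle X,Q(L)X\rangle$ on $H$ and $G$ differ by $\lesssim\varepsilon$. Also,
$$\langle X,Q(L)X\rangle-\langle\xi,Q(L)\xi\rangle=\sum_{v\text{ marked}}\big(2\eta\,Q(L)\xi+\eta^2Q(L)u\big)_v .$$
At a mark with no illegal node within distance two,
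$$(L\xi)_v=4\xi_v,\qquad (Lu)_v=2,\qquad ((L-4)^2\xi)_v=0,\qquad ((L-4)^2u)_v=6 .$$
The summand at such a mark depends only on its value. There are $O(b)$ other marks, and every summand is $O(\eta S)$. Comparing the histograms of $H$ and $G$, we obtain on $H$
$$|\Phi_1|,\ |\Phi_2|\le\mathcal E:=q^C\varepsilon n+O(\eta Sb),$$
with $C$ absolute.

An edge term of $\Phi_1$ is a nonnegative integer, and it vanishes exactly when the two positions differ by one. A node term is a nonnegative integer if the degree is at least two, and it is positive at a node of degree three with nonzero position. At most $\varepsilon n$ nodes have degree outside $\{2,3\}$, and their terms are $O(S^2)$.

Hence only $O(\mathcal E)$ nodes have degree outside $\{2,3\}$, or have degree three and nonzero position, or lie on an edge whose positions do not differ by one. Each of these contributes $O(S^2)$ in absolute value to $\Phi_2$.

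Every other illegal node has a position $i\notin\{0,S\}$ and two neighbors, both at $i-1$ or both at $i+1$. It contributes $4$ to $\Phi_2$, while legal nodes contribute zero. Therefore
$$b=O(S^2\mathcal E)=O(S^2q^C\varepsilon n)+O(b/S),$$
and the last term can be absorbed into the left side. ∎

## Appendix D. Proof of Lemma 3

**The kernel near a junction.** The *tripod* consists of three half-lines joined at a center. Write $|v|$ for the distance to the center. For nonreal $\lambda=2-z-z^{-1}$ with $|z|<1$, its resolvent is
$$(L-\lambda)^{-1}(v,w)=\frac{z^{\operatorname{dist}(v,w)}+\rho\,z^{|v|+|w|}}{z^{-1}-z},\qquad\rho=-\frac z{1+2z}.$$
Away from the center, the verification is the same as on the line. At the center, $L-\lambda$ maps the first term of the numerator to $(1-z)z^{|w|}$, plus $z^{-1}-z$ if $w$ is the center. It maps the second term to $-(1-z)z^{|w|}$.

For continuous $\varphi$ with compact support in $(0,4)$, Stone's formula with $z=e^{\mathrm i\theta}$ gives
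$$\varphi(L)(v,w)=\frac1\pi\int_0^\pi\varphi(2-2\cos\theta)\operatorname{Re}\big(e^{\mathrm i\theta\operatorname{dist}(v,w)}+\rho\,e^{\mathrm i\theta(|v|+|w|)}\big)\,d\theta .$$
On the line, the same formula holds without the term in $\rho$.

Since $\rho$ is not constant, we can fix a smooth complex function $\chi$, compactly supported in $(0,\pi)$, with $\int\chi=1$ and $\int\chi\rho=0$. Define
$$\varphi(2-2\cos\theta)=2\pi\operatorname{Re}\big(\chi(\theta)e^{-\mathrm i\ell\theta}\big),$$
and put $\varphi=0$ outside $[0,4]$. Then $\|\varphi^{(\nu)}\|_\infty=O(\ell^\nu)$ for each fixed $\nu$.

Take $\nu=d+A$, so that $q^{-\nu}=\varepsilon$. By $\nu$ integrations by parts, the Fourier transform of a fixed smooth compactly supported function is $O(\varepsilon)$ at frequencies of size at least $q$. As $\ell\ge q$,
$$\varphi(L)(v,w)=\operatorname{Re}\!\int\chi\,e^{\mathrm i\theta(\operatorname{dist}(v,w)-\ell)}d\theta+\operatorname{Re}\!\int\chi\rho\,e^{\mathrm i\theta(|v|+|w|-\ell)}d\theta+O(\varepsilon).\tag{4}$$
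The functions $\varphi_k=\varphi/(\lambda-4)^k$, for $k=1,2$, have the same form with different fixed cutoffs. The derivative bounds and (4) hold for them too.

**Localization.** By Jackson's theorem and $\ell\le16R/q$, a polynomial $Q$ of degree at most $R$ approximates $\varphi$ on $[0,2D]$ within $O(\varepsilon)$. Let $U$ be the set of nodes at distance more than $R$ from $Z$. Let $a,b$ be signals on $H$ bounded by $O(1)$.

The nodes outside $U$ contribute $\langle a\mathbf 1_{U^c},Q(L)b\rangle$ to $\langle a,Q(L)b\rangle$. In this term, $b$ can be restricted to the $2R$-neighborhood of $Z$. Since $\|Q(L)\|=O(1)$, Cauchy–Schwarz and (2) bound the term by $O(R|Z|)$.

For $v\in U$, compute $(Q(L)b)_v$ on the universal cover. The $R$-ball there consists of the $O(R)$ walks $\gamma$ of length at most $R$ from $v$. All of its nodes have degree two in the cover, except for at most one of degree three. It is thus a ball in the line or the tripod. Let $\Lambda(\gamma)=O(1)$ be the corresponding entry (4). Replacing $Q$ by $\varphi$ on $H$ and in these entries gives
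$$\langle a,\varphi(L)b\rangle=\sum_{v\in U}a_v\sum_\gamma\Lambda(\gamma)\,b_{\operatorname{end}(\gamma)}+O(\mathcal E),\qquad\mathcal E:=R(\varepsilon n+|Z|).\tag{5}$$
The same holds for $\varphi_1$ and $\varphi_2$, with their own entries.

**Evaluating the quadratic form.** Taking $a=y-y'$ and $b=y+y'$ in (5) shows that rounding changes $\langle y,\varphi(L)y\rangle$ by $O(\mathcal E)$.

Next put $\zeta=(L-4)\xi$. It is bounded by $O(S)$, and it vanishes at legal nodes other than hubs and turns. We have
$$\langle\xi,\varphi(L)\xi\rangle=\langle\zeta,\varphi_2(L)\zeta\rangle,\qquad\langle u,\varphi(L)\xi\rangle=\langle u,\varphi_1(L)\zeta\rangle .$$
Apply (5) to both forms, noting that the center of any tripod is a hub. In the first form, the lengths $\operatorname{dist}(v,w)$ and $|v|+|w|$ lie in $2T\mathbb Z$. In the second, they are multiples of $q$ within $T/8$ of an odd multiple of $T$. By Lemma 1, all these lengths differ from $\ell$ by at least $q$. The relevant entries are therefore $O(\varepsilon)$, and both forms are $O(S^2\mathcal E)$.

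Between two marks, both lengths are multiples of $q$. By the choice of $\chi$, the entry (4) equals $\mathbf 1\{\operatorname{dist}(v,w)=\ell\}+O(\varepsilon)$. Altogether,
$$\langle y,\varphi(L)y\rangle=\frac{\eta^2}{4S^2}\,\mathcal W_\ell+O(\mathcal E).\tag{6}$$

The same computation applies to $(G,x)$ with $Z=\emptyset$. There the walk count is zero by Lemma 1, so $\int\varphi\,dP_x=O(R\varepsilon)$. The function $\varphi$ is bounded by $O(1)$ and is $O(R)$-Lipschitz. Definition 1 therefore gives $\langle y,\varphi(L)y\rangle=O(R\varepsilon n)$. Now (6) yields $\mathcal W_\ell\lesssim\mathcal E$. ∎

## Appendix E. Proof of Lemma 4

**Short lags.** Hubs along a legal walk are $2S$ apart, so every superset of $Z_0$ is $S/4$-separating. Call a dart *clean* if its distance from $Z_0$ exceeds $2S$. By Lemma 2 and (2), all but $\lesssim\varepsilon n$ nodes lie on a dart and lie only on clean darts. We bound three kinds of *defective* clean darts.

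(a) A mark on the dart forms a forbidden pair with a mark on the same dart, a sibling, or the opposite dart. Lemma 3 with $R=S/4$ and $Z=Z_0$ applies, since $3T\le16R/q$. It shows that there are $\lesssim\varepsilon n$ such darts.

(b) Some copy of a variable has no mark on the dart. In $G$, the number of marks for that copy equals the number of nodes at position $1$. In $H$, these numbers therefore differ by $\lesssim\varepsilon n$. A clean dart has at most four marks for the copy, and it has more than one only in case (a). Summing over variables and copies, there are $\lesssim\varepsilon n$ darts of kind (b).

Every other clean dart has a well-defined record that obeys (R0), with correct requests and flag. Rules (R1) and (R2) hold between such darts.

(c) The dart has such a record with counter $0$, but its hub has degree two. To count these, note that all but $\lesssim\varepsilon n$ nodes of degree three have three clean darts of neither kind (a) nor (b). If one of the three counters were nonzero, (R2) would make every two of them sum to $M$. This is impossible because $M$ is odd, so all three darts are flagged. In $G$, the flagged darts number exactly three times the nodes of degree three. By the two histograms, only $\lesssim\varepsilon n$ flagged darts of $H$ remain for kind (c).

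Let $Z_1$ be the set of nodes within distance $10S$ of $Z_0$ or of a defective dart. By (2), $|Z_1|\lesssim\varepsilon n$.

Follow a walk that avoids $Z_1$ and starts at a node of degree three, along a dart carrying $(c,0,\kappa)$. By (R1) and (R2), its successive forward darts carry $(c,t,\kappa)$ for $t=0,1,\dots,M-1$, and the intermediate hubs have degree two. The opposite of the last dart carries $(-c,0,g_c\kappa)$, so its hub has degree three. Thus the next node of degree three comes after exactly $2SM$ steps. In particular, $Z_1$ is $SM/4$-separating.

**Long lags.** Junctions have density at least $1/(3SM)$ in $G$. Since $SM\lesssim K$ and $\varepsilon=q^{-A}/K$, a large enough absolute $A$ gives $J\ge n/(4SM)>0$. Hence
$$\varepsilon n+|Z_1|\lesssim q^{-A}J .$$

Call a node of degree three *regular* if its distance from $Z_1$ exceeds $10SM$. By (2), at most $\lesssim q^{-A}J$ nodes of degree three are not regular. A regular node $v$ has one outgoing wire of each color, and these wires share a control $\kappa_v$. Let $\pi_c(v)$ be the far end of the wire of color $c$. The wires at $\pi_c(v)$ also avoid $Z_1$.

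A *violation* is a failure of (R3), (R4) or (R5) between a dart and one of its $k$-successors, where the first dart lies, in either direction, on a wire at a regular node. Distinct violations give distinct walks between marks, each with a long forbidden lag as its length. Lemma 3 applies with $R=SM/4$ and $Z=Z_1$, since $2S(K+2)\le16R/q$. It bounds the number of violations by $\lesssim Kq^{-A}J$.

Declare a regular node sound if at most $K/q^2$ violations start on its three wires. Each wire has two ends, so $\lesssim q^{-A}J$ nodes of degree three are not sound. The exponent hidden in $\lesssim$ is absolute. We now fix $A$ large enough that this number is at most $J/q$.

**Words.** For a wire that avoids $Z_1$ and leaves $v$ with color $c$, let $f_{v,c}(z(t))$ be the symbol on its dart $t$, for $t<K$. Suppose $v$ is sound. By (R0), each bad line of $f_{v,c}$ causes its own violation of (R5). So $f_{v,c}$ has at most $K/q^2$ bad lines.

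Rules (R3) and (R4) pass a symbol through the darts $t,t+K,\dots,t+(q-1)K$, and then to dart $t$ of each of the next two wires. Therefore $f_{v,c}+w_{c,\kappa_v}$ differs from $f_{\pi_c(v),c'}$ in at most $K/q^2$ places, for both colors $c'\ne-c$.

The same reasoning applies to the wires entering $v$. It shows that any two of the words $f_{v,c}$ differ in at most $2K/q^2$ places. Put $f_v=f_{v,0}$. The triangle inequality gives the bound $5K/q^2$ in assertion 2. The rest of that assertion follows from the description of the wires. Assertion 1 holds because a wire is determined by its last edge. ∎

## Appendix F. Proof of Theorem 2

**Removing the errors.** Suppose a nonzero word has $B$ bad lines and support of size $\mu K$. Let $X$ be uniform on the support. A line that meets the support and is not bad contains more than $q/2$ of its points. The expected number of bad lines through $X$ is at most $qB/(\mu K)$. The chain rule for entropy gives
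$$\log_2(\mu K)\ge\sum_{i=1}^d\mathsf H\big(X_i\mid (X_k)_{k\ne i}\big)\ge\Big(d-\frac{qB}{\mu K}\Big)\log_2\frac q2 .$$
If $B=0$, it follows that $\mu\ge2^{-d}$. If $B\le2K/q^2$ and $\delta=2(\log_2q)/q$, it follows that
$$\mu<\delta\quad\text{or}\quad\mu\ge2^{-d-1}.\tag{7}$$

Among words with at most $K/q^2$ bad lines, call two *equivalent* if they differ in fewer than $\delta K$ places. For large $q$ we have $2\delta<2^{-d-1}$. Applying (7) to differences then shows that this relation is transitive.

The group $W$ acts on the equivalence classes by addition. The action is free, because nonzero elements of $W$ have $\mu\ge2^{-d}$. If we join each class $F$ to the classes $F+w_j$, every orbit becomes an $m$-dimensional cube.

Let $F_v$ be the class of $f_v$. Since $5/q^2<\delta$, Lemma 4 gives the exact identity
$$F_{\pi_c(v)}=F_v+w_{c,\kappa_v}$$
whenever $v$ and $\pi_c(v)$ are sound.

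**Moving in the cube.** For $p\in\mathbb Z_{s+1}$ and $b\in\{0,1\}^s$, consider the following sequence of at most $6s+3$ colors.

1. Rotate the first coordinate of the control from $p$ to $0$.
2. Make one full rotation, inserting color $0$ at each $i\ne0$ with $b_i=1$.
3. Use color $0$.
4. Repeat step 2, and then rotate back to $p$.

Starting from the control $(p,j)$, this sequence restores the control and adds $w_{j\oplus b}$.

For $j^*\in\{0,1\}^s$, define a partial map $\Psi_{j^*}$ on the nodes of degree three. From a sound $v$ with $\kappa_v=(p,j)$, follow the sequence for $(p,j\oplus j^*)$, provided that every node of degree three reached is sound. The map preserves controls and adds $w_{j^*}$ to the class. It is injective: the final control determines the sequence, and each step is reversible by Lemma 4.

By the same lemma, a fixed sequence reaches a node that is not sound from at most $3(6s+3)J/q$ sound starting nodes. There are $(s+1)m$ sequences. The number of pairs $(v,j^*)$ for which $\Psi_{j^*}(v)$ is undefined is therefore at most
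$$\big(1+3(s+1)(6s+3)\big)\frac{mJ}q\le\frac{mJ}2,$$
since $s\le d\log_2q$ and $q$ is large.

**Counting classes.** Let $a(F)$ be the number of sound nodes with class $F$. Injectivity gives
$$\sum_j\sum_F\min\{a(F),\,a(F+w_j)\}\ge\frac{mJ}2\ge\frac m2\sum_Fa(F).$$
Decompose both sides over the level sets $\{F:a(F)\ge h\}$, for $h\ge1$. Some nonempty level set induces a subgraph of average degree at least $m/2$, and so does its intersection with one of the cubes. A nonempty subgraph of a cube with average degree $k$ has at least $2^k$ nodes [18]. Hence
$$n\ge J\ge2^{m/2},\qquad m=(q/2)^d .$$

Finally, given $\gamma>0$, choose $d$ with $d/(d+A)>1-\gamma$. For an arbitrary small $\varepsilon$, let $q$ be the largest power of two with $q^{-d-A}\ge\varepsilon$. Every $\varepsilon$-surrogate of the resulting $(G,x)$ is a $q^{-d-A}$-surrogate, and $m\ge4^{-d}\varepsilon^{-d/(d+A)}$. Thus $n\ge\exp(\varepsilon^{-1+\gamma})$ once $\varepsilon$ is small enough. Together with Theorem 1, this gives $N_D(\varepsilon)=\exp(\varepsilon^{-1+o(1)})$. ∎
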